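# Calibrating Latent Graph Distributions One Graph at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph structure learning infers a distribution over unobserved graphs from input-output data. Manenti, Zambon and Alippi (2025) proved that, under an injectivity condition, a zero loss on the output distributions ensures both (i) a calibrated graph distribution and (ii) optimal point predictions. Their proof derives the two conclusions in separate branches from an almost-sure identity, and one branch calls on an auxiliary proposition. We prove the same theorem in four sentences, with no auxiliary proposition and no almost-sure statement. A single graph with the wrong probability already makes the loss positive, so at zero loss the model is the data-generating process itself. The same four sentences also apply to some networks that are injective at no input.

## 1 Introduction

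A graph neural network (GNN) computes its output from node features and an adjacency matrix. When the matrix is random and never observed, its distribution must be learned from the outputs alone. It is then natural to ask which training objectives recover that distribution.

Manenti et al. (2025) answer this question in their main result, Theorem 5.2. Suppose that the processing function is the true one and that, for a set of inputs of positive probability, different graphs yield different outputs. Then matching the conditional output distributions calibrates the latent distribution and minimizes the point-prediction loss.

This paper gives a simpler proof of that theorem. Its contributions are the following.

1. We check that each condition used in our proof is indispensable, including two conventions that the original paper sets outside the theorem's statement [Section 4].
2. We prove the full theorem by a single contraposition [Section 5].
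3. We show that the same proof works under a strictly weaker hypothesis, and we shorten the known arguments for verifying the original one [Sections 5.1 and 5.2].
4. We identify which steps of the original proof disappear [Section 6].

The original proof is already short and elementary, so the gain is modest. Its central observation, that an injective map preserves point masses, is also central here. The simplification comes from applying that observation first, to one graph, which makes several other steps unnecessary.

## 2 Related Work

**Calibration of latent graphs.** The model, the three losses and the theorem are due to Manenti et al. (2025). Their proof, in their Appendix A.3, relies on their Proposition 4.1, proven in their Appendix A.1. None of their results is assumed below.

**Identifiability through push-forward maps.** Recovering a latent distribution from its image is a classical problem for mixtures (Teicher, 1963; Yakowitz & Spragins, 1968). Bora et al. (2018) study it for generative models observed through random measurements, whose parameters play the role of our inputs. That injective maps lose no distributional information is standard. For instance, Letzelter et al. (2026, Lemma 4) use this fact for continuous decoders, through the Lusin–Souslin theorem. The hypothesis in Section 5.1 is an analogue of the separability condition of Donoho & Stodden (2003) and of the anchor words of Arora et al. (2012).

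**Optimal point predictions.** Pairing a loss with the functional that minimizes its expectation is standard decision theory (Gneiting, 2011). We need only the definition.

We know of no proof of the theorem other than the original one, which is therefore our baseline.

## 3 Problem Formulation

We adopt the setting and notation of Manenti et al. (2025). Inputs lie in $\mathcal X\subseteq\mathbb R^{N\times d_{in}}$, outputs in $\mathcal Y\subseteq\mathbb R^{N\times d_{out}}$, and graphs in $\mathcal A\subseteq\{0,1\}^{N\times N}$. The input $x$ has an arbitrary distribution $P_x^*$. The *system* and the *model* are, respectively,

$$A\sim P_A^*,\qquad y=f^*(x,A), \tag{1}$$

$$A\sim P_A^\theta,\qquad \hat y=f_\psi(x,A), \tag{2}$$

where $P_A^*$ and $P_A^\theta$ do not depend on $x$. For fixed $x$, the distributions of $y$ and $\hat y$ are denoted by $P^*_{y|x}$ and $P^{\theta,\psi}_{y|x}$. All sets and integrands below are taken to be measurable, as the definitions require.

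**Optimal point predictions.** Let $\ell:\mathcal Y\times\mathcal Y\to\mathbb R_+$ be a loss, and let $T$ be its associated functional, such as the mean for the squared error. As in Appendix A.1 of Manenti et al. (2025), this means that

$$T\big[P^*_{y|x}\big]\in\operatorname*{arg\,min}_{z\in\mathcal Y}\ \mathbb E_{y\sim P^*_{y|x}}\big[\ell(y,z)\big]. \tag{3}$$

The model predicts $T[P^{\theta,\psi}_{y|x}]$ and incurs the loss

$$\mathcal L^{point}(\theta,\psi)=\mathbb E_{x\sim P_x^*}\Big[\mathbb E_{y\sim P^*_{y|x}}\big[\ell\big(y,T[P^{\theta,\psi}_{y|x}]\big)\big]\Big]. \tag{4}$$

Minimality of this loss is understood over all pairs $(\theta,\psi)$.

**Latent distribution calibration.** The calibration loss is

$$\mathcal L^{cal}(\theta)=\Delta^{cal}\big(P_A^*,P_A^\theta\big), \tag{5}$$

where $\Delta^{cal}$ is nonnegative and vanishes exactly when its arguments coincide.

**Output distribution matching.** The training objective is

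$$\mathcal L^{dist}(\theta,\psi)=\mathbb E_{x\sim P_x^*}\Big[\Delta\big(P^*_{y|x},P^{\theta,\psi}_{y|x}\big)\Big]. \tag{6}$$

**Assumption 3.1.** The dissimilarity $\Delta$ is zero on equal distributions and strictly positive on distinct ones.

Finally, the inputs that distinguish all graphs form the set

$$I=\{x\in\mathcal X: A\mapsto f^*(x,A)\text{ is injective}\}.$$

## 4 Limitations of Output Distribution Matching

We first record the conditions that a proof cannot avoid.

**Proposition 4.1.** *The implication*

$$\mathcal L^{dist}(\theta,\psi)=0\ \Longrightarrow\ \mathcal L^{point}(\theta,\psi)\text{ is minimal and }\mathcal L^{cal}(\theta)=0$$

*can fail when any one of the following conditions is dropped and the other four are kept:*

1. *$P_x^*(I)>0$;*
2. *$f_\psi=f^*$;*
3. *Assumption 3.1;*
4. *the relation (3) between $T$ and $\ell$;*
5. *the graph distributions do not depend on $x$ (when they do, (5) is averaged over $x$).*

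Counterexamples are in Appendix A.1. Conditions 1–3 are explicit hypotheses of the original theorem. Conditions 4 and 5 belong to its setting and are used in its proof. Since the theorem is false without them, spelling them out does not weaken it. Proposition 4.1 plays no part in the proof that follows.

## 5 Calibration by Contraposition: One Graph Is Enough

We now state the main result.

**Theorem 5.1** (Manenti et al., 2025, Theorem 5.2). *Suppose that Assumption 3.1 holds, that $P_x^*(I)>0$, and that $f_{\psi^*}=f^*$. Then*

$$\mathcal L^{dist}(\theta,\psi^*)=0\ \Longrightarrow\ \begin{cases}\mathcal L^{point}(\theta,\psi^*)\text{ is minimal},\\ \mathcal L^{cal}(\theta)=0.\end{cases}$$

The proof is in Appendix A.2. The idea is that an error in the probability of one graph is visible at *every* input in $I$, so there are no exceptional inputs to keep track of. Once such errors are excluded, (1) and (2) are the same process, and both conclusions hold by definition.

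The original statement also assumes that the model families contain $P_A^*$ and $f^*$. Beyond the existence of $\psi^*$, the implication does not need this assumption, so we omit it.

### 5.1 Beyond Injectivity

The proof examines one graph $B$ and never needs to tell two other graphs apart. Accordingly, let

$$I_B=\{x\in\mathcal X: f^*(x,A)\ne f^*(x,B)\text{ for all }A\in\mathcal A\setminus\{B\}\},$$

so that $I=\bigcap_{B\in\mathcal A}I_B$.

**Proposition 5.2.** *Theorem 5.1 remains true if $P_x^*(I)>0$ is replaced by the condition that $P_x^*(I_B)>0$ for every $B\in\mathcal A$. For each $N\ge2$, some one-layer GNN with Gaussian inputs satisfies this condition and has $I=\varnothing$.*

Thus different inputs may be used to identify different graphs. The proof is in Appendix A.3.

### 5.2 Verifying the Injectivity Hypothesis

Manenti et al. (2025, Corollary A.1 and Proposition A.2) accompany their theorem with two sufficient conditions.

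**Proposition 5.3.** *We have $P_x^*(I)>0$ in each of the following cases:*

1. *$f^*(\cdot,A)$ is continuous for every $A$, and $I$ meets the support of $P_x^*$;*
2. *$f^*(x,A)=\sigma(Ax)$ with $x\in\mathbb R^N$ and $\sigma$ injective, and the support of $P_x^*$ contains a ball.*

Appendix A.4 derives both from the fact that $I$ is open. This replaces the $\epsilon$–$\delta$ estimate and the separate lemma of the original arguments.

## 6 Comparison of Proofs

Table 1 lists the steps of the original proof, including the part of its auxiliary proposition that it uses.

| Step in Manenti et al. (2025) | In Appendix A.2 |
|---|---|
| Zero loss makes the output distributions agree almost surely | Replaced by: disagreement throughout $I$ makes the loss positive |
| The point predictions therefore agree almost surely | Removed |
| Predictors that agree almost surely have the same loss | Removed |
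| The true predictor is optimal, by (3) | Kept |
| The almost-sure identity is restricted to $I$, where an input outside its null set is needed | Removed |
| Injectivity turns output masses into graph masses | Kept, for one graph |

*Table 1: The original proof and what remains of it.*

**What is gained.** Two branches become one chain, and three steps disappear. Apart from the definitions and the five indispensable conditions of Proposition 4.1, the proof uses one fact: a nonnegative function that is positive with positive probability has positive expectation.[^1] The original proof uses the same fact in contrapositive form, so no tool has been added.

**What is given up.** The first branch of the original proof also shows that zero loss gives optimal point predictions without any injectivity hypothesis. That by-product is not part of the theorem, and our argument does not provide it.

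[^1]: The set $\{g>0\}$ is the union of the sets $\{g>1/k\}$ for $k\ge1$. One of them has probability $p>0$, and then $\mathbb E[g]\ge p/k$.

## 7 Conclusions

The two guarantees of Manenti et al. (2025) follow from one statement: a model that assigns the wrong probability to some graph has a positive output distribution loss. Proving this directly removes the separate treatment of point predictions and the handling of null sets. It also shows that each graph needs only its own set of identifying inputs. Like the original theorem, these results concern an exactly zero population loss and a known processing function.

## A Proofs of the Results

### A.1 None of the five conditions can be dropped

*Proof of Proposition 4.1.* Take $N=1$, $\mathcal A=\{0,1\}$ and $\mathcal X=\mathcal Y=\mathbb R$. Let $P_A^\theta$ be Bernoulli with parameter $\theta\in[0,1]$, and let $P_A^*=P_A^{3/4}$. Let $f_\psi(x,A)=f^*(x,A)=Ax$, so that $I=\mathbb R\setminus\{0\}$, and let $x=1$ with probability one. Take total variation for $\Delta$ and $\Delta^{cal}$, the squared error for $\ell$, and the mean for $T$.

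All five conditions hold. Each change below violates only the condition with the same number, and gives $\mathcal L^{dist}=0$.

1. Take $x=0$ with probability one and $\theta=1/4$. Both outputs are $0$, but $\mathcal L^{cal}=1/2$.
2. Take $f_\psi(x,A)=(1-A)x$ and $\theta=1/4$. The output distributions agree, but $\mathcal L^{cal}=1/2$. This symmetry is noted by Manenti et al. (2025).
3. Let $\Delta$ be the absolute difference of the variances, and take $\theta=1/4$. Both variances are $3/16$, but $\mathcal L^{cal}=1/2$.
4. Let $T$ be the mean plus $1/4$, and take $\theta=3/4$. Then $\mathcal L^{point}=1/4$, whereas $\theta=1/2$ attains $3/16$.
5. Let $x$ be uniform on $\{0,1\}$, and let the model use parameter $3/4$ at $x=1$ and $1/4$ at $x=0$. The output distributions agree at both inputs, but the averaged calibration loss is $1/4$. ∎

### A.2 One miscalibrated graph makes the loss positive

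*Proof of Theorem 5.1.* Suppose that $P_A^\theta(B)\ne P_A^*(B)$ for some graph $B$. For every $x\in I$, only $B$ yields the output $f^*(x,B)$, so

$$P^{\theta,\psi^*}_{y|x}\big(\{f^*(x,B)\}\big)=P_A^\theta(B)\ \ne\ P_A^*(B)=P^*_{y|x}\big(\{f^*(x,B)\}\big).$$

By Assumption 3.1, the nonnegative integrand in (6) is then positive throughout $I$, and $P_x^*(I)>0$ gives $\mathcal L^{dist}(\theta,\psi^*)>0$.

Zero loss therefore forces $P_A^\theta=P_A^*$, so $\mathcal L^{cal}(\theta)=0$ and the model is the system: at each $x$ it predicts $T[P^*_{y|x}]$, which by (3) minimizes the inner expectation in (4). ∎

### A.3 Isolating each graph is sufficient

*Proof of Proposition 5.2.* For the first claim, replace $I$ by $I_B$ in Appendix A.2.

For the second, let $\mathcal A=\{0,1\}^{N\times N}$, and let $x=(u,v)\in\mathbb R^{N\times2}$ have independent standard Gaussian entries. Define the output at node $i$ by

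$$f^*(x,A)_i=\mathbf 1\big[\,|(Au-v)_i|<1\,\big].$$

There are $2^{N^2}$ graphs and at most $2^N$ outputs, so $I=\varnothing$ for $N\ge2$.

Fix $B$, and consider the input $u=(2,4,\dots,2^N)^\top$, $v=Bu$. If $A\ne B$, uniqueness of binary expansions shows that some entry of $(A-B)u$ is a nonzero even integer. Hence

$$\|Bu-v\|_\infty<1<\|Au-v\|_\infty\qquad\text{for all }A\ne B.$$

These finitely many strict inequalities persist on a neighborhood of $(u,v)$. On that neighborhood, $B$ is the only graph whose output is the all-ones vector. Thus $I_B$ contains a nonempty open set and has positive Gaussian probability. ∎

### A.4 The injectivity set is open

*Proof of Proposition 5.3.* In case 1, $I$ is the intersection of the finitely many open sets $\{x:f^*(x,A)\ne f^*(x,B)\}$ with $A\ne B$. It is therefore open, and an open set that meets the support has positive probability.

In case 2, the injective map $\sigma$ does not affect $I$, so we may take $f^*(x,A)=Ax$, which is continuous. As in the original argument, the complement of $I$ is a finite union of proper subspaces, here the kernels of $A-B$ for $A\ne B$. This union has zero volume and cannot cover a ball, so case 1 applies. ∎
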